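# Sharp polynomial rates of asymptotic regularity for compositions of sunny nonexpansive retractions in $L_p$ and in $q$-uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a composition of $N$ sunny nonexpansive retractions of a real Banach space whose ranges meet the ball of radius $R$ about $x$. No fixed point of $T$ is assumed. In $L_p$, $1<p<\infty$, we show that $\|T^{n+1}x-T^nx\|\le\varepsilon$ after $O((R/\varepsilon)^{\max\{2,\,p/(p-1)\}})$ iterations, with a constant polynomial in $N$. The exponent is optimal in the worst case in every dimension at least two. Kohlenbach's rate for metric projections in Hilbert space, which is the case $p=2$, has order $\varepsilon^{-8}$. We also show that a rate depending only on the space and on $N,R,\varepsilon$ exists exactly when the space is uniformly smooth. For the class of $q$-uniformly smooth spaces the optimal exponent is $(q/(q-1))^2$.

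**Keywords:** Inconsistent feasibility problems, asymptotic regularity, sunny nonexpansive retractions, uniformly smooth spaces.

**Mathematics Subject Classification (2020):** 47H09, 47J25, 46B20

## 1 Introduction

Let $T$ be the composition of the metric projections onto $N$ nonempty closed convex subsets of a Hilbert space. Settling a conjecture from [5], Bauschke [4] proved that $T$ is asymptotically regular, that is,
$$d_n:=\|T^{n+1}x-T^nx\|\to0$$
for every $x$, even if $T$ has no fixed point. Kohlenbach [16] extracted from this proof a rate of order $\varepsilon^{-8}$. Apart from $\varepsilon$, it depends only on $N$ and on norm bounds for $x$ and for one point of each set.

Bauschke's theorem was extended to firmly nonexpansive and to averaged mappings with approximate fixed points in [6, 7]. Rates for these and further classes are given in [16, 20, 21]. For affine subspaces, [18, Lemma 4.1(iii)] yields $d_n=O(n^{-1/2})$. All of this concerns Hilbert space. For arbitrary $N$, the results in Banach spaces known to us assume uniform convexity and a fixed point [11, 15], or concern linear projections [1, 2, 13].

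In a Banach space the nonexpansive counterparts of metric projections are the *sunny nonexpansive retractions*. These are the nonexpansive retractions $Q:X\to C$ with $Q(Qx+t(x-Qx))=Qx$ for $t\ge0$. In Hilbert space they are exactly the metric projections onto closed convex sets. In other spaces they generally differ from nearest point mappings, and not every closed convex set admits one. Every nonexpansive retract of a uniformly smooth space does [10]. Examples in $L_p$ are order intervals and translates of ranges of conditional expectations.

Suppose that $T$ is a composition of $N$ such retractions whose ranges meet the closed ball of radius $R$ about $x$. Our main result, Theorem 2.13, states that in real $L_p$, $1<p<\infty$,
$$d_n\le(2N)^{\gamma}\,R\;n^{-\min\{1/2,\;1-1/p\}}\qquad(n\ge1),$$
where $\gamma$ depends only on $p$. In the setting of [16] this replaces $\varepsilon^{-8}$ by $\varepsilon^{-2}$. For each $p$, two lines in a plane, chosen in dependence on $n$, show that the power of $n$ is optimal (Theorem 2.15).

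We also determine the spaces in which a uniform rate exists at all. Theorem 2.4 gives an explicit rate in every uniformly smooth space, with no assumption of uniform convexity. It also covers firmly nonexpansive and averaged mappings with approximate fixed points. In every other Banach space there is no uniform rate, already for $N=2$ (Theorem 2.15). If the space is $q$-uniformly smooth and $s=q/(q-1)$, our bound for retractions reads
$$d_n=O\big(NR\,(nN)^{-1/s^2}\big).$$
For this class of spaces it is sharp in both $n$ and $N$, for even $N$ and $n\ge20^sN^{s-1}$ (Theorem 2.16). Thus the faster rate in $L_p$ is not a consequence of smoothness alone.

The proof of Theorem 2.4 compares a sum of almost parallel increments with the growth of the orbit. This idea comes from [11, 16]. Here we measure directions in the dual space and bound the growth directly.

In $L_p$, $p\ne2$, we use in addition that nonexpansive retracts are described by constraints on two coordinates at a time. This phenomenon is known from the work of Beauzamy and Maurey [8] and of Davis and Enflo [14], and we include a proof of the version we need. It supplies many variational inequalities for each retraction, in the spirit of complete accretivity [9]. The main new steps are the choices of test functions in Proposition 2.9 and Lemma 2.11. They control a whole cycle of retractions although its individual steps need not become small.

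**Notations:** All spaces are real. If $X$ is smooth and $u\neq0$, then $j(u)$ is the functional of norm one with $\langle u,j(u)\rangle=\|u\|$, and $j(0):=0$. Given $T$ and $x$, we write $x_n:=T^nx$ and $d_n:=\|x_{n+1}-x_n\|$. For nonexpansive $T$ and fixed $\ell$, the sequence $(\|x_{n+\ell}-x_n\|)_n$ is nonincreasing.

## 2 Main results

We treat general uniformly smooth spaces first, then $L_p$, and finally the lower bounds.

**Definition 2.1.** A function $\tau:(0,1]\to(0,1]$ is a *modulus of uniform smoothness* for $X$ if
$$\|u+v\|+\|u-v\|\le2\|u\|+a\|v\|\quad\text{whenever }\|v\|\le\tau(a)\|u\|.$$

A space is uniformly smooth iff it has such a modulus. It is *$q$-uniformly smooth*, $1<q\le2$, if $\|u+v\|+\|u-v\|\le2+K\|v\|^q$ for some $K$, all unit vectors $u$ and all $v$. One may then take $\tau(a)=\kappa a^{s-1}$ with $s=q/(q-1)$ and some $\kappa\in(0,1]$. In $L_p$, $p\ge2$, one may take $\tau(a)=a/(p-1)$, see [3].

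**Definition 2.2.** Let $X$ be smooth, $C\subseteq X$ and $\lambda\in(0,1]$. A mapping $S:C\to C$ has *property $(F_\lambda)$* if for all $y,z\in C$
$$\|Sy-Sz\|\le\lambda\langle y-z,j(Sy-Sz)\rangle+(1-\lambda)\|y-z\|.$$

Such mappings are nonexpansive. An averaged mapping $\lambda I+(1-\lambda)S'$ with $S'$ nonexpansive has $(F_\lambda)$. A firmly nonexpansive mapping is one with
$$\|Sy-Sz\|\le\|(1-t)(Sy-Sz)+t(y-z)\|\qquad(0\le t\le1),$$
and differentiation at $t=0$ shows that it has $(F_1)$. A sunny nonexpansive retraction $Q:X\to C$ is firmly nonexpansive directly from its definition. In particular,
$$\langle y-Qy,\;j(Qy-c)\rangle\ge0\qquad(y\in X,\ c\in C).\tag{1}$$

**Lemma 2.3.** *Let $X$ have the modulus $\tau$, let $S:C\to C$ have $(F_\lambda)$ and let $a\in(0,1]$. For $y,z\in C$ put $u:=y-z$ and $w:=Sy-Sz$.*

(i) *If $w\ne0$, then*
$$\|j(w)-j(u)\|\le a+\frac{\|u\|-\|w\|}{\lambda\tau(a)\|u\|}.$$

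(ii) *If $x\in X$, $R>0$ and $\|z-x\|\le R$, then*
$$\|Sy-x\|\le\|Sz-z\|+\max\Big\{\|y-x\|+2aR,\ \frac{2R}{\lambda\tau(a)}\Big\}.$$

**Proof:** (i) For $\|v\|=\tau(a)\|u\|$ we have $\langle u+v,j(w)\rangle+\langle u-v,j(u)\rangle\le2\|u\|+a\|v\|$. Hence
$$\langle v,j(w)-j(u)\rangle\le a\|v\|+\|u\|-\langle u,j(w)\rangle\le a\|v\|+(\|u\|-\|w\|)/\lambda .$$
Take the supremum over $v$.

(ii) Put $c:=z-x$. Then $y-x=u+c$ and $\|Sy-x\|\le\|Sz-z\|+\|w+c\|$. If $\lambda\tau(a)\|w\|<R$, then $\|w+c\|\le2R/(\lambda\tau(a))$. Otherwise $\|c\|\le\tau(a)\|w\|$, and so
$$\|w+c\|\le2\|w\|+aR-\|w-c\|\le\|w\|+\langle c,j(w)\rangle+aR .$$
In this case also $R\le\lambda\tau(a)\|u\|$, so (i) gives $\langle c,j(w)-j(u)\rangle\le aR+\|u\|-\|w\|$. Therefore
$$\|w+c\|\le\|u\|+\langle c,j(u)\rangle+2aR\le\|u+c\|+2aR.\qquad\square$$

**Theorem 2.4.** *Let $X$ have the modulus of uniform smoothness $\tau$, let $C\subseteq X$, and let $T_1,\dots,T_N:C\to C$ have $(F_\lambda)$. Let $T:=T_N\circ\dots\circ T_1$, $x\in C$ and $0<\varepsilon\le16NR$. Suppose that there are $c_i\in C$ with*
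$$\|c_i-x\|\le R\quad\text{and}\quad\|T_ic_i-c_i\|\le\frac{\varepsilon}{8N}\qquad(1\le i\le N).$$
*Put $a:=\varepsilon/(16NR)$ and $b:=\lambda a\tau(a)/2$. Then*
$$d_n\le\varepsilon\quad\text{for all }n\ge\frac{3}{N\lambda^2\,a\,\tau(a)\,\tau(b)}.$$

**Proof:** Let $A:=2R/(\lambda\tau(a))$, so that $b=\varepsilon/(16AN)$. Applying Lemma 2.3(ii) $\ell N$ times gives
$$\|x_{m+\ell}-x_m\|\le\|x_\ell-x\|\le A+\ell\varepsilon/4 .$$

Suppose that $d_n>\varepsilon$, and put $f_k:=j(x_{k+1}-x_k)$. Starting from $0$, cut $\{0,\dots,n\}$ into consecutive blocks $[m,m')$, each as long as possible subject to $\|f_k-f_m\|\le1/2$ for all $k$ in the block. For each block,
$$\frac12\sum_{k=m}^{m'-1}d_k\le\langle x_{m'}-x_m,f_m\rangle\le A+\frac14\sum_{k=m}^{m'-1}d_k .$$
Consequently
$$m'-m\le4A/\varepsilon\quad\text{and}\quad(m'-m)\,d_{m'}\le4A.\tag{2}$$

Consider a block other than the last. Then $m'\le n$ and $\|f_{m'}-f_m\|>1/2$. Apply Lemma 2.3(i), with $b$ in place of $a$, to each of the $(m'-m)N$ mappings which carry the pair $(x_{m+1},x_m)$ to $(x_{m'+1},x_{m'})$. Since $1-t\le-\log t$, we obtain
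$$\frac12<(m'-m)Nb+\frac{\log(d_m/d_{m'})}{\lambda\tau(b)}.$$
By (2) the first summand is at most $1/4$. Thus $1-d_{m'}/d_m\ge1-e^{-\lambda\tau(b)/4}\ge\lambda\tau(b)/5$. Using (2) again,
$$\frac1{d_{m'}}-\frac1{d_m}\ge\frac{\lambda\tau(b)}{5d_{m'}}\ge\frac{\lambda\tau(b)}{20A}\,(m'-m).$$
The left-hand sides add up to less than $1/\varepsilon$. Including the last block, we get
$$n+1\le\frac{20A}{\lambda\tau(b)\varepsilon}+\frac{4A}{\varepsilon}\le\frac{24A}{\lambda\tau(b)\varepsilon}=\frac{3}{N\lambda^2a\tau(a)\tau(b)}.\qquad\square$$

**Corollary 2.5.** *Let $X,C,T_i,T$ and $x$ be as in Theorem 2.4.*

(i) *If $\inf_{y\in C}\|T_iy-y\|=0$ for each $i$, then $T$ is asymptotically regular.*

(ii) *If $\tau(a)=\kappa a^{s-1}$ and each $T_i$ has a fixed point within distance $R>0$ of $x$, then for every $\varepsilon>0$*
$$d_n\le\varepsilon\quad\text{for all }n\ge\frac{3\cdot2^{s-1}}{(\lambda\kappa)^{s+1}N}\Big(\frac{16NR}{\varepsilon}\Big)^{s^2}.$$

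**Proof:** Both parts follow from Theorem 2.4. The case $\varepsilon>16NR$ of (ii) is trivial, since $\|T_iy-x\|\le\|y-x\|+2R$ gives $d_0\le2NR$. $\square$

We turn to $X=L_p(\mu)$, where $1<p<\infty$ and $\mu$ is any measure. Put $J(t):=|t|^{p-1}\operatorname{sgn}t$ and $\langle u,v\rangle:=\int uv\,d\mu$. Functions of real variables are applied to elements of $L_p$ or $\mathbb R^k$ pointwise. Since $Ju=\|u\|^{p-1}j(u)$, we may replace $j$ by $J$ in (1).

**Definition 2.6.** A *mean* is a function $\varphi:\mathbb R^m\to\mathbb R$ which is nondecreasing in each variable and satisfies $\varphi(\alpha\xi+\beta\mathbf 1)=\alpha\varphi(\xi)+\beta$ for all $\alpha,\beta\in\mathbb R$. The *$p$-mean* with weights $w_i>0$ sends $\xi$ to the minimizer of $t\mapsto\sum_iw_i|t-\xi_i|^p$. A subset of $L_p$ or $\mathbb R^k$ is *stable* if it is closed under all $p$-means.

A mean lies between $\min_i\xi_i$ and $\max_i\xi_i$, and it is $1$-Lipschitz for the maximum norm. A $p$-mean is the zero of $t\mapsto\sum_iw_iJ(t-\xi_i)$, and hence is a mean.

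The next lemma is a variant of the structure theory in [8, 14], and we claim no novelty for it. The use of the linearity of $J(E)$ goes back to [12].

**Lemma 2.7.** *Let $p\ne2$. Every nonempty closed stable set $A\subseteq\mathbb R^k$ is the solution set of a family of affine inequalities, each involving at most two coordinates.*

**Proof:** We first show that a stable linear subspace $E$ is spanned by vectors with disjoint supports. We may discard the coordinates which vanish on $E$. For $u,v\in E$, the $p$-mean $y_t$ of $0,u,v$ with weights $1,t,t$ satisfies
$$Jy_t=t\big(J(u-y_t)+J(v-y_t)\big).$$
As $t\downarrow0$ we get $y_t\to0$ and $t^{-1/(p-1)}y_t\to J^{-1}(Ju+Jv)$. So $J(E)$ is a linear subspace.

Let $u\in E$ have no zero coordinate. Differentiating $J$ at $u$ and $J^{-1}$ at $Ju$ gives $|u|^{p-2}E=J(E)$. The same holds for $u+tv$ if $v\in E$ and $t$ is small, so $(1+tv/u)^{p-2}E=E$. As $p\neq2$, differentiation at $t=0$ yields $(v/u)E\subseteq E$. Thus $E/u$ is a unital subalgebra of $\mathbb R^k$. It is therefore spanned by the indicator functions of a partition, which proves the assertion about $E$.

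The $p$-means of two variables are the proper convex combinations, so $A$ is convex. Stability is preserved by translations, scalar multiples, intersections, increasing unions and closures. Hence for $y\in A$ the tangent cone $K_y:=\operatorname{cl}\bigcup_{t>0}t(A-y)$ and the subspace $K_y\cap(-K_y)$ are stable.

Taking $y$ in the relative interior shows that the direction space of $\operatorname{aff}A$ is spanned by vectors with disjoint supports. Select one coordinate from each support. These coordinates parametrize $\operatorname{aff}A$, and each remaining coordinate is constant or an affine function of one of them. By projecting onto the selected coordinates we may therefore assume that $A$ has interior points.

A closed convex set with interior points is the intersection of its supporting half-spaces at those boundary points $y$ where the supporting hyperplane is unique [19, Theorem 18.8]. At such a point $K_y\cap(-K_y)$ is the direction space of that hyperplane. It is spanned by $k-1$ vectors with disjoint supports, so its equation involves at most two coordinates. $\square$

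**Lemma 2.8.** *Let $p\ne2$ and let $Q:L_p\to C$ be a sunny nonexpansive retraction. Let $\Psi:\mathbb R^m\to\mathbb R$ be continuous and nondecreasing in each variable, with $\Psi(\alpha\xi)=J(\alpha)\Psi(\xi)$ for all $\alpha\in\mathbb R$. Then*
$$\langle y-Qy,\ \Psi(Qy-c_1,\dots,Qy-c_m)\rangle\ge0\qquad(y\in L_p,\ c_1,\dots,c_m\in C).$$

**Proof:** A $p$-mean $z$ of points $c_i\in C$ is the unique minimizer of $\sum_iw_i\|z-c_i\|^p$. Since $\|Qz-c_i\|\le\|z-c_i\|$, we have $Qz=z$. So the closed set $C$ is stable.

We show that $C$ is closed under every mean $\psi$. Fix $c_1,\dots,c_m\in C$, and let $\mathcal G$ be the set of means $\varphi$ with $\varphi(c_1,\dots,c_m)\in C$. It contains the coordinate functions and is closed under $p$-means. For finite $F\subseteq\mathbb R^m$, the closure $A$ of $\{\varphi|_F:\varphi\in\mathcal G\}$ in $\mathbb R^F$ is thus stable.

Suppose that $\alpha g(\xi)+\beta g(\eta)\le r$ for all $g\in A$, where $\xi,\eta\in F$. The coordinate functions give $\alpha\xi\le r\mathbf 1-\beta\eta$ componentwise, and so $\alpha\psi(\xi)\le r-\beta\psi(\eta)$. By Lemma 2.7, $\psi|_F\in A$. Let $F$ increase to $\mathbb Q^m$. Since means are $1$-Lipschitz, $\psi$ is the pointwise limit of a sequence in $\mathcal G$. Dominated convergence gives $\psi\in\mathcal G$.

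For $t>0$ let $\varphi_t(\xi_0,\dots,\xi_m)$ be the unique zero of the strictly increasing function
$$r\mapsto J(r-\xi_0)+t\,\Psi(r-\xi_1,\dots,r-\xi_m).$$
The hypotheses on $\Psi$ make $\varphi_t$ a mean. Hence $y_t:=\varphi_t(Qy,c_1,\dots,c_m)$ lies in $C$, and
$$J(Qy-y_t)=t\,\Psi(y_t-c_1,\dots,y_t-c_m).$$
By (1), $\langle y-Qy,\Psi(y_t-c_1,\dots,y_t-c_m)\rangle\ge0$. We have $|y_t|\le|Qy|+\sum_i|c_i|$, and $y_t\to Qy$ pointwise as $t\downarrow0$. Since $\Psi(\xi)=O(|\xi|^{p-1})$, dominated convergence completes the proof. $\square$

Until Theorem 2.13 we fix sunny nonexpansive retractions $Q_i:L_p\to C_i$, their composition $T:=Q_N\circ\dots\circ Q_1$, and points $c_i\in C_i$ with $\|c_i-x\|\le R$. After a translation, $x=0$. We write $u\lesssim v$ if $u\le(2N)^\gamma v$ for some $\gamma$ depending only on $p$.

**Proposition 2.9.** *If $1<p\le2$, then $d_n\lesssim R\,n^{-(1-1/p)}$ for $n\ge1$.*

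**Proof:** *Step 1: scalar estimates.* For $r,t\ge0$ and $u,v\in\mathbb R$ put
$$\Gamma(r,t):=(r+t)^{p-2}t^2,\qquad\Psi(u,v):=u\,(u^2+v^2)^{(p-2)/2},$$
both with value $0$ at the origin. The function $\Gamma$ is homogeneous of degree $p$ and nonincreasing in $r$. It satisfies $\Gamma(r,t)\le t^p$ and $\Gamma(r,t+t')\le2\Gamma(r,t)+2\Gamma(r,t')$. Taylor's formula gives
$$|u+h|^p-|u|^p-pJ(u)h\ge\tfrac{p(p-1)}2\,\Gamma(|u|,|h|).\tag{3}$$

Both $\Theta=J$ and $\Theta=\Psi$ are positively homogeneous of degree $p-1$ and smooth off the origin. Distinguishing $t\le|\xi|/2$ from $t>|\xi|/2$, we find $K_p$ such that
$$|\Theta(\xi')-\Theta(\xi)|\le K_p(|\xi|+t)^{p-2}t\quad\text{whenever }|\xi'-\xi|\le t.\tag{4}$$
Let $0<\delta\le1$. Using (4) with $t=\delta|h|$ if $|c|\le\delta|h|$, and with $t=|c|$ otherwise, gives
$$|h|\,|J(u)-J(u-c)|\le K_p\big(\delta^{p-1}\Gamma(|u|,|h|)+|c|^p/\delta\big).\tag{5}$$

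*Step 2: two energy estimates.* Extend $Q_k,C_k,c_k$ periodically in $k$, and put
$$z_0:=0,\quad z_k:=Q_kz_{k-1},\quad h_k:=z_{k-1}-z_k,\quad w_k:=z_k-c_k,$$
$$E_k:=\langle h_k,Jw_k\rangle+\int\Gamma(|z_k|,|h_k|)\,d\mu .$$
Both summands of $E_k$ are nonnegative, the first by (1). By (3), and (5) with small $\delta$, there are $\delta',K'>0$ depending only on $p$ with $\|z_{k-1}\|^p-\|z_k\|^p\ge\delta'E_k-K'R^p$. Hence
$$\|z_M\|^p+\sum_{k=1}^ME_k\lesssim MR^p\qquad(M\ge1).\tag{6}$$

For $k\ge N$ put $D_k:=z_k-z_{k-N}$, so that $d_n=\|D_{(n+1)N}\|$. For $k>N$, property $(F_1)$ gives $\langle D_{k-1}-D_k,JD_k\rangle\ge0$. So by (3),
$$\int\Gamma(|D_k|,|D_k-D_{k-1}|)\,d\mu\lesssim\|D_{k-1}\|^p-\|D_k\|^p.\tag{7}$$

*Step 3: one cycle.* Fix $\theta>0$ and $n\ge1$. Let $m:=(n+1)N$ and $I:=\{m-N+1,\dots,m\}$. Since $\partial_u\Psi\ge0$ and $|\partial_v\Psi|\le|v|^{p-2}$, the function
$$(u,v)\mapsto\Psi(u,\theta v)+\theta^{p-1}J(v)/(p-1)$$
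is nondecreasing in both variables. For $k\in I$, Lemma 2.8 with the points $z_{k-N},c_k\in C_k$ gives
$$-\langle h_k,\Psi(D_k,\theta w_k)\rangle\le\theta^{p-1}E_k/(p-1).\tag{8}$$
For $p=2$ we have $\Psi(u,v)=u$, and (8) follows from (1) instead.

We next replace the arguments $(D_k,\theta w_k)$ by the common argument $\xi:=(D_m,\theta z_m)$. Define pointwise
$$G:=\sum_{k\in I}|D_k-D_{k-1}|,\qquad H:=\sum_{k\in I}|h_k|,\qquad W:=\sum_{k\in I}|c_k|,$$
and $t:=G+\theta H+\theta W$. For $k\in I$, both $\theta|h_k|$ and $|(D_k,\theta w_k)-\xi|$ are at most $t$. By (4),
$$\theta|h_k|\,|\Psi(D_k,\theta w_k)-\Psi(\xi)|\lesssim\Gamma(|\xi|,t)\lesssim\Gamma(|D_m|,G)+\theta^p\Gamma(|z_m|,H)+\theta^pW^p .$$
We have $|D_k|+|D_k-D_{k-1}|\le|D_m|+G$ and $|z_k|+|h_k|\le|z_m|+H$. As $p\le2$, the Cauchy–Schwarz inequality gives
$$\Gamma(|D_m|,G)\le N\sum_{k\in I}\Gamma(|D_k|,|D_k-D_{k-1}|),\qquad\Gamma(|z_m|,H)\le N\sum_{k\in I}\Gamma(|z_k|,|h_k|).$$
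Since $D_m=-\sum_{k\in I}h_k$, summing (8) and using (7) now yields
$$\langle D_m,\Psi(\xi)\rangle\lesssim\theta^{p-1}\Big(R^p+\sum_{k\in I}E_k\Big)+\frac{d_{n-1}^p-d_n^p}{\theta}.$$
Finally, $|u|^p\le2u\Psi(u,v)+|v|^p$, and $\|z_m\|^p\lesssim nR^p$ by (6). Therefore
$$d_n^p\lesssim\theta^pnR^p+\theta^{p-1}\Big(R^p+\sum_{k\in I}E_k\Big)+\frac{d_{n-1}^p-d_n^p}{\theta}.\tag{9}$$

*Step 4: summation.* Let $A\ge1$ and $\theta:=A/\ell$. Sum (9) over $\ell<n\le2\ell$ and use (6). For some $K$ with $1\le K\lesssim1$, independent of $A$ and $\ell$, this gives
$$d_{2\ell}^p\le K\big(A^pR^p\ell^{1-p}+d_\ell^p/A\big).$$
Take $A:=4K$. The numbers $e_i:=2^{i(p-1)}d_{2^i}^p$ then satisfy $e_{i+1}\le2KA^pR^p+e_i/2$. Also $e_0\le\|z_N\|^p\lesssim R^p$. So $e_i\lesssim R^p$ for all $i$, and the monotonicity of $(d_n)$ finishes the proof. $\square$

For $p>2$ the weight $(r+t)^{p-2}$ increases with $r$, and Step 3 breaks down. We follow four orbits at once instead. For $\xi\in\mathbb R^4$ put
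$$[\xi]:=\Big(\sum_{a<b}(\xi_a-\xi_b)^2\Big)^{1/2},\qquad\Lambda\xi:=\xi_1-\xi_2-\xi_3+\xi_4 .$$
Then $[\,\cdot\,]$ is a seminorm and $|\Lambda\xi|\le2[\xi]$.

**Lemma 2.10.** *Let $p>2$. There are constants $\delta,K>0$ and a $C^1$ function $B:\mathbb R^4\to[0,\infty)$, with $B(\alpha\xi+\beta\mathbf 1)=|\alpha|^pB(\xi)$ for $\alpha,\beta\in\mathbb R$, such that*

(i) *$B(\xi+\eta)-B(\xi)-\nabla B(\xi)\cdot\eta\ge\delta([\xi]+[\eta])^{p-2}[\eta]^2$ for all $\xi,\eta$;*

(ii) *for $a\ne b$, both functions $K\partial_aB(\xi)\pm J(\Lambda\xi)$ are nonincreasing in $\xi_b$.*

**Proof:** For $M>0$ let
$$B(\xi):=\sum_{a<b}\Big(|\xi_a-\xi_b|^{3/2}[\xi]^{p-3/2}+M|\xi_a-\xi_b|^p\Big).$$
This function is $C^1$, and it is smooth off the hyperplanes $\xi_a=\xi_b$. Off these hyperplanes, for $[\xi]=1$ and $a\ne b$, the product rule gives
$$-\partial_a\partial_bB(\xi)\ge\tfrac34|\xi_a-\xi_b|^{-1/2}+Mp(p-1)|\xi_a-\xi_b|^{p-2}-K_0,$$
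where $K_0$ depends only on $p$. Indeed, $\partial_a\partial_b|\xi_c-\xi_d|^{3/2}$ vanishes unless $\{c,d\}=\{a,b\}$, and all terms in which a derivative falls on $[\xi]^{p-3/2}$ are bounded. For large $M$ the right-hand side is always at least $1$. By homogeneity,
$$-\partial_a\partial_bB(\xi)\ge[\xi]^{p-2}\qquad(a\ne b)\tag{10}$$
off the hyperplanes.

By continuity it suffices to prove (i) and (ii) along segments which meet the hyperplanes only finitely often. Then (ii) follows from (10) and $|\partial_bJ(\Lambda\xi)|\le(p-1)(2[\xi])^{p-2}$.

For (i), note that the rows of the Hessian of $B$ sum to zero. Its quadratic form is therefore
$$\sum_{a<b}(-\partial_a\partial_bB(\xi))(\eta_a-\eta_b)^2\ge[\xi]^{p-2}[\eta]^2.$$
So the left-hand side of (i) is at least $[\eta]^2\int_0^1(1-t)[\xi+t\eta]^{p-2}dt$. By homogeneity and compactness, this integral is at least $\delta([\xi]+[\eta])^{p-2}$ for some $\delta>0$. $\square$

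For $y=(y_1,\dots,y_4)\in(L_p)^4$ put $\mathcal B(y):=\int B(y)\,d\mu$. Mappings act on such quadruples componentwise. The next lemma compares the effect of moving two of the four points with the effect of moving all four.

**Lemma 2.11.** *Let $p>2$. For all $y\in(L_p)^4$,*
$$\|Ty_1-Ty_2-y_3+y_4\|^p-\|y_1-y_2-y_3+y_4\|^p\lesssim\mathcal B(y)-\mathcal B(Ty).$$

**Proof:** Put $y^0:=y$, $y^i:=Q_iy^{i-1}$ and $h^i:=y^{i-1}-y^i$. The functions in Lemma 2.10(ii) depend only on the three differences $\xi_a-\xi_b$, $b\ne a$. As functions of these they satisfy the hypotheses of Lemma 2.8. All components of $y^i$ lie in $C_i$, so
$$|\langle h^i_a,J(\Lambda y^i)\rangle|\le K\langle h^i_a,\partial_aB(y^i)\rangle .$$
Together with Lemma 2.10(i) this gives
$$\sum_{i=1}^N\Big(\sum_{a=1}^4|\langle h^i_a,J(\Lambda y^i)\rangle|+\int([y^i]+[h^i])^{p-2}[h^i]^2\,d\mu\Big)\lesssim\mathcal B(y)-\mathcal B(Ty).\tag{11}$$

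Let $v^i:=y_1^i-y_2^i-y_3+y_4$ and $H:=\sum_i[h^i]$. Then $|v^i-\Lambda y^i|\le H$ and $|h^i_2-h^i_1|\le H$. By convexity and the mean value theorem,
$$\begin{aligned}|v^i|^p-|v^{i-1}|^p&\le p\,(h^i_2-h^i_1)J(v^i)\\&\le p\,(h^i_2-h^i_1)J(\Lambda y^i)+p(p-1)(2[y^i]+H)^{p-2}H^2.\end{aligned}$$
At a given point of the measure space choose $k$ with $[h^k]$ maximal. Then $H\le N[h^k]$ and $[y^i]\le[y^k]+H$. Hence, pointwise,
$$(2[y^i]+H)^{p-2}H^2\lesssim\sum_{k=1}^N([y^k]+[h^k])^{p-2}[h^k]^2 .$$
Integrate, sum over $i$ and apply (11). $\square$

**Proposition 2.12.** *If $p>2$, then $d_n\lesssim R\,n^{-1/2}$ for $n\ge1$.*

**Proof:** Fix $\ell\ge1$ and put $Y_{t,m}:=(x_{t+m+\ell},\,x_{t+m},\,x_{t+\ell},\,x_t)$. Lemma 2.11 says that
$$\|\Lambda Y_{t,m+1}\|^p-\|\Lambda Y_{t,m}\|^p\lesssim\mathcal B(Y_{t,m})-\mathcal B(Y_{t+1,m}).$$
The left-hand side telescopes in $m$, and the right-hand side telescopes in $t$. Moreover $\Lambda Y_{t,0}=0$, and $\mathcal B(Y_{n,m})\lesssim(\ell d_n)^p$ for $0\le m<\ell$. Summing over these $m$ and over $t\ge n$, we find $K\lesssim1$ with
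$$\sum_{t\ge n}\|x_{t+2\ell}-2x_{t+\ell}+x_t\|^p\le K^p\,\ell\,(\ell d_n)^p.\tag{12}$$

We pass from second to first differences by the dyadic argument familiar from Marchaud's inequality. Let $v_\ell(n):=\|x_{n+\ell}-x_n\|/\ell$, which is nonincreasing in $n$. Given an integer $M\ge1$, choose $t\in[n,n+M)$ for which the summand in (12) is least. The identity
$$2(x_{t+\ell}-x_t)=(x_{t+2\ell}-x_t)-(x_{t+2\ell}-2x_{t+\ell}+x_t)$$
then gives
$$v_\ell(n+M)\le v_{2\ell}(n)+K(\ell/M)^{1/p}d_n.\tag{13}$$

Choose a positive integer $A\lesssim1$ with $KA^{-1/p}\sum_{i\ge1}2^{-i/(2p)}\le1/4$. For $L=2^k$ apply (13) successively with
$$\ell=2^{-i}L,\qquad M=\lceil2^{-i/2}AL\rceil\qquad(i=1,\dots,k).$$
These values of $M$ add up to at most $5AL$. Hence $d_{n+5AL}\le v_L(0)+d_n/4$ for every $n$. In particular,
$$d_{10AL}\le\frac{\|x_L-x\|}{L}+\frac14d_{5AL}.\tag{14}$$

Lemma 2.3(ii) with $\lambda=1$, $\tau(a)=a/(p-1)$ and $a=(NL)^{-1/2}$ gives $\|x_L-x\|\le2pR\sqrt{NL}$. In particular $d_0\lesssim R$. By (14), the numbers $e_k:=2^{k/2}d_{5A2^k}$ satisfy $e_{k+1}\le3pR\sqrt N+e_k/2$, so $e_k\lesssim R$. The claim follows because $(d_n)$ is nonincreasing and $A\lesssim1$. $\square$

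Propositions 2.9 and 2.12 together prove our main theorem.

**Theorem 2.13.** *For every $p\in(1,\infty)$ there is $\gamma>0$ with the following property. Let $Q_i$, $1\le i\le N$, be sunny nonexpansive retractions of a real space $L_p(\mu)$ onto sets $C_i$, and let $T:=Q_N\circ\dots\circ Q_1$. Suppose that each $C_i$ meets the closed ball of radius $R>0$ about $x$. Then for every $\varepsilon>0$*
$$\|T^{n+1}x-T^nx\|\le\varepsilon\quad\text{for all }n\ge\Big(\frac{(2N)^\gamma R}{\varepsilon}\Big)^{\max\{2,\;p/(p-1)\}}.$$

**Remark 2.14.**

1. Every real Hilbert space is isometric to some $L_2(\mu)$. Thus the theorem covers metric projections onto arbitrary nonempty closed convex sets in Hilbert space. With the data $b\ge\|x\|$ and $K\ge\|(c_1,\dots,c_N)\|$ of [16], one may take $R=b+K$.
2. If $p>2$ and $T$ has a fixed point $y$, then $\|x_L-x\|\le2\|x-y\|$, and (14) gives $d_n\lesssim\|x-y\|/n$. For products of conditional expectations the order $1/n$ is the known Ritt property [13].

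It remains to show that the hypothesis on the space and the exponents cannot be improved. The examples use affine nonexpansive retractions, which are automatically sunny. In all of them $x=0$ and $R=1$.

**Theorem 2.15.** *For a Banach space $X\neq\{0\}$ let $\Delta_n(X)$ be the supremum of $\|T^{n+1}0-T^n0\|$ over all compositions $T$ of two affine nonexpansive retractions onto lines which meet the closed unit ball.*

(i) *If $X$ is not uniformly smooth, then $\inf_n\Delta_n(X)>0$.*

(ii) *If $X=L_p(\mu)$, $1<p<\infty$, has dimension at least two, then $\Delta_n(X)\ge\delta_p\,n^{-\min\{1/2,\,1-1/p\}}$ for all $n\ge1$, where $\delta_p>0$ depends only on $p$.*

**Proof:** Let $e,e',c$ be unit vectors, and let $f,f'$ be functionals of norm one with $f(e)=f'(e')=1$. Put
$$Q_1y:=c+f'(y-c)e',\qquad Q_2y:=f(y)e,\qquad T:=Q_2Q_1.$$
Then $T(te)=(\sigma t+\beta)e$, where $\sigma:=f'(e)f(e')$ and $\beta:=f(c)-f'(c)f(e')$. Hence $d_n=|\beta|\,|\sigma|^n$.

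(i) There is $a>0$ such that $\|u+v\|+\|u-v\|>2+a\|v\|$ for pairs $u,v$ with $\|u\|=1$ and $v\ne0$ arbitrarily small. Let $e,e',c$ be the normalizations of $u+v$, $u-v$, $v$. From $f(u+v)+f'(u-v)>2+a\|v\|$ we get $f(c)-f'(c)>a$. As $v\to0$ we have $\|e-e'\|\to0$, so $\sigma\to1$ and $\liminf\beta\ge a$. Thus $\Delta_n(X)\ge a$ for all $n$.

(ii) The space $X$ contains $\ell_p^2$ isometrically, and by the Hahn–Banach theorem we may compute there.

For $p\le2$ take $e=(1,0)$ and $c=(0,1)$, and let $e'$ be the normalization of $(1,t)$, $t>0$. Then $\sigma=1/(1+t^p)$ and $|\beta|=t^{p-1}/(1+t^p)$. The choice $t=n^{-1/p}$ gives $d_n\ge n^{-(1-1/p)}/4$.

For $p>2$ let $e,c,e'$ be the normalizations of $(1,1)$, $(1,-1)$, $(1+t,1-t)$, where $0<t\le1/2$. Then
$$|\beta|=\frac{(1+t)^{p-1}-(1-t)^{p-1}}{(1+t)^p+(1-t)^p}=(p-1)t+O(t^3),\qquad\sigma=1-t|\beta|>0 .$$
The choice $t=1/(2\sqrt n)$ gives the claim. $\square$

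The last theorem shows that Corollary 2.5(ii) is sharp for the class of $q$-uniformly smooth spaces.

**Theorem 2.16.** *Let $1<q\le2$ and $s=q/(q-1)$. There are a $q$-uniformly smooth space $X$ and $\delta>0$ with the following property. For every even $N\geq 2$ and every $n\ge20^sN^{s-1}$, some composition $T$ of $N$ affine nonexpansive retractions of $X$, whose ranges meet the closed unit ball, satisfies*
$$\|T^{n+1}0-T^n0\|\ge\delta N(nN)^{-1/s^2}.$$

**Proof:** *Step 1: a contraction.* Let $0<\theta<1$. Regard the complex space $Y:=L_2[-1,1]$ as a real Hilbert space. Let $g(\omega):=(1-|\omega|)^{1/2}$, which is a unit vector, and let $P$ be the orthogonal projection onto $\mathbb Rg$. Let $V$ be multiplication by $e^{8\mathrm i\theta\omega}$. Put
$$U:=(1-\theta^s)V(I-\theta P),\qquad\phi(y):=\theta^{1/s}\langle y,g\rangle .$$
Then $\|U\|\le1$ and $\|I-U\|\le10\theta$. For a unit vector $y$ we have, since $s\ge2$,
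$$1-\|Uy\|^s\ge1-\|Uy\|^2\ge\max\{\theta^s,\ \theta\langle y,g\rangle^2\}\ge\max\{\theta^s,\ |\phi(y)|^s\}.$$
Also $\|y-U^2y\|\le20\theta$ and $|\phi(Uy)|\le|\phi(y)|+10\theta$. So there is $\eta\in(0,1]$, depending only on $s$, such that for all $y\in Y$
$$\|Uy\|^s+\eta\big(\|y-U^2y\|^s+|\phi(y)|^s+|\phi(Uy)|^s\big)\le\|y\|^s.\tag{15}$$

Next, $\langle V^{-k}g,g\rangle=\sin^2(4k\theta)/(4k\theta)^2$. Hence
$$\theta\sum_{k\ge1}\|PV^{-k}g\|\le\int_0^\infty\min\{1,(4t)^{-2}\}\,dt=\tfrac12 .$$
The contraction $W:=(I-\theta P)V^{-1}$ satisfies $W^k-V^{-k}=-\theta\sum_{i=1}^kW^{k-i}PV^{-i}$, and $U^*=(1-\theta^s)W$. Therefore
$$\|U^{*k}g\|\ge\tfrac12(1-\theta^s)^k\qquad(k\ge0).\tag{16}$$

*Step 2: the space.* On $Z_\theta:=Y\times Y\times\mathbb R$, with elements $z=(u,v,r)$, consider the linear projections
$$E_1z:=(u,Uu,\phi(u)),\qquad E_2z:=(Uv,v,0).$$
Give $Z_\theta$ the norm $\|z\|:=\max\{\|z\|_1,\|z\|_2\}$, where
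$$\|z\|_1^s:=\|u\|^s+\eta\big(\|v-Uu\|^s+|r-\phi(u)|^s\big),$$
$$\|z\|_2^s:=\|v\|^s+\eta\big(\|u-Uv\|^s+|r|^s\big).$$
By (15), $\|E_1z\|=\|u\|\le\|z\|$ and $\|E_2z\|=\|v\|\le\|z\|$.

Both $\|\cdot\|_1$ and $\|\cdot\|_2$ are equivalent to $\|u\|+\|v\|+|r|$, with constants depending only on $s$. Each $\|\cdot\|_i^s$ is a sum of $s$-th powers of Hilbertian seminorms. So by the parallelogram law each of the two norms satisfies
$$\Big\|\frac{z+z'}2\Big\|^s+\eta'\Big\|\frac{z-z'}2\Big\|^s\le\frac{\|z\|^s+\|z'\|^s}2\tag{17}$$
with $\eta'=1$. By their equivalence, their maximum satisfies (17) with some $\eta'>0$ depending only on $s$.

Let $Z$ be the $\ell_s$-sum of the spaces $Z_\theta$ over $\theta=k^{-1/s}$, $k=2,3,\dots$. It also satisfies (17), so its modulus of convexity has power type $s$. By Lindenstrauss' duality between the moduli of convexity and smoothness [17], $X:=Z^*$ is $q$-uniformly smooth.

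*Step 3: the orbit.* Let $N=2m$ and $\theta:=(nN)^{-1/s}$. The assumption on $n$ says that $10N\theta\le1/2$. Extend $E_1,E_2$ from $Z_\theta$ to $Z$ by zero. For $c\in X$ with $\|c\|\le1$ put
$$Q_1:=E_1^*,\qquad Q_2y:=c+E_2^*(y-c),\qquad T:=(Q_2Q_1)^m .$$
Then $T^{n+1}0-T^n0=L^*c$, where
$$L:=\sum_{k=nm}^{nm+m-1}(I-E_2)(E_1E_2)^k .$$
For $k\ge1$, the third component of $(I-E_2)(E_1E_2)^k(0,v,0)$ is $\phi(U^{2k-1}v)$. Hence, up to a positive factor depending only on $s$, the norm $\|L\|$ is at least
$$\theta^{1/s}\Big\|\sum_{i=0}^{m-1}U^{*2i}\,U^{*(nN-1)}g\Big\|\ge\theta^{1/s}\,\frac m2\,\|U^{*(nN-1)}g\|\ge\frac{m}{4e}\,(nN)^{-1/s^2}.$$
The first inequality uses $\|I-U^{*2i}\|\le10N\theta\le1/2$, and the second uses (16). Now choose $c$ with $\|L^*c\|\ge\|L\|/2$. $\square$

We have not determined the best power of $N$ in Theorem 2.13.

## References

[1] Badea, C., Lyubich, Yu.I., Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces. Studia Math. **201**, pp. 21-35 (2010).

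[2] Badea, C., Seifert, D., Quantified asymptotic behaviour of Banach space operators and applications to iterative projection methods. arXiv:1704.00437 (2017).

[3] Ball, K., Carlen, E.A., Lieb, E.H., Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, pp. 463-482 (1994).

[4] Bauschke, H.H., The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. Proc. Amer. Math. Soc. **131**, pp. 141-146 (2003).

[5] Bauschke, H.H., Borwein, J.M., Lewis, A.S., The method of cyclic projections for closed convex sets in Hilbert space. Contemp. Math. **204**, pp. 1-38 (1997).

[6] Bauschke, H.H., Martín-Márquez, V., Moffat, S.M., Wang, X., Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular. Fixed Point Theory Appl. **2012:53** (2012).

[7] Bauschke, H.H., Moursi, W.M., On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. Found. Comput. Math. **20**, pp. 1653-1666 (2020).

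[8] Beauzamy, B., Maurey, B., Points minimaux et ensembles optimaux dans les espaces de Banach. J. Funct. Anal. **24**, pp. 107-139 (1977).

[9] Bénilan, Ph., Crandall, M.G., Completely accretive operators. In: Semigroup theory and evolution equations (Delft 1989), pp. 41-75, Dekker, New York, 1991.

[10] Bruck, R.E., Nonexpansive projections on subsets of Banach spaces. Pacific J. Math. **47**, pp. 341-355 (1973).

[11] Bruck, R.E., Reich, S., Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, pp. 459-470 (1977).

[12] Calvert, B., Convergence sets in reflexive Banach spaces. Proc. Amer. Math. Soc. **47**, pp. 423-428 (1975).

[13] Cohen, G., Cuny, C., Lin, M., Almost everywhere convergence of powers of some positive $L_p$ contractions. J. Math. Anal. Appl. **420**, pp. 1129-1153 (2014).

[14] Davis, W.J., Enflo, P., Contractive projections on $\ell_p$ spaces. In: Analysis at Urbana I, London Math. Soc. Lecture Note Ser. **137**, pp. 151-161, Cambridge University Press, 1989.

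[15] Kohlenbach, U., On the quantitative asymptotic behavior of strongly nonexpansive mappings in Banach and geodesic spaces. Israel J. Math. **216**, pp. 215-246 (2016).

[16] Kohlenbach, U., A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. Found. Comput. Math. **19**, pp. 83-99 (2019).

[17] Lindenstrauss, J., On the modulus of smoothness and divergent series in Banach spaces. Michigan Math. J. **10**, pp. 241-252 (1963).

[18] Reich, S., Zalas, R., Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843 (2022).

[19] Rockafellar, R.T., Convex Analysis. Princeton University Press, 1970.

[20] Sipoş, A., Quantitative inconsistent feasibility for averaged mappings. arXiv:2001.01513 (2020).

[21] Sipoş, A., The computational content of super strongly nonexpansive mappings and uniformly monotone operators. arXiv:2303.02768 (2023).
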